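# Berry–Esseen Bounds and Sharp Conditions for the Asymptotic Normality of an Estimate of a Regression Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting estimate of Györfi and Walk (2015) for the second moment of the regression function is studied for arbitrary partitions and arbitrary distributions of the observation. A Berry–Esseen bound of the optimal order $n^{-1/2}$ is proved with an absolute constant. The central limit theorem is shown to hold whenever $\mathbb E\{Y^2\mid X\}$ is square integrable, and no weaker condition on the distribution of this variable suffices. For non-degenerate noise with bounded conditional third moment, a necessary and sufficient condition on the partitions is given for asymptotic normality.

**Keywords:** nonparametric estimation, regression functional, partitioning estimate, central limit theorem, Berry–Esseen bound

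## 1. Introduction

This paper determines when, and how fast, a partitioning estimate of the second moment of the regression function becomes normally distributed. The consistency of the underlying regression estimate turns out to be irrelevant: one error bound holds for all partitions of all spaces. The proof works at fixed sample size, by controlling the effect of deleting one or two observations.

Let $X$ be an observation with distribution $\mu$ on a measurable space, and let $Y$ be a square integrable response. Put
$$m(x)=\mathbb E\{Y\mid X=x\},\qquad M_s(x)=\mathbb E\{|Y|^s\mid X=x\}.$$
The smallest mean squared error in predicting $Y$ from $X$ is $\mathbb E\{Y^2\}-S^*$, where
$$S^*=\int m^2\,d\mu .$$
An estimate of $S^*$ therefore measures the usefulness of a set of features (cf. Devroye et al. (2003)).

Györfi and Walk (2015) proved a central limit theorem for a partitioning estimate of $S^*$. They assumed consistent cubic partitions, a non-atomic $\mu$ with bounded support, and bounded $M_3$, and they gave no rate. Devroye et al. (2018) treated a nearest neighbor estimate when $X$ has a density. Following Doksum and Samarov (1995), Dette and Han (2026) obtained efficient estimates centered at the functional itself, provided that $\mathbb E\{Y^4\}<\infty$ and $m$ is estimated faster than $n^{-1/4}$.

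Robins et al. (2016) proved the normality of quadratic $U$-statistics with non-random kernels and very small bandwidths; see also Jammalamadaka and Janson (1986). Austern and Zhou (2020) gave Wasserstein bounds for general splitting statistics, under fourth moments and stability conditions that exclude fine partitions. Sums over the cells of an urn model were studied by Englund (1981) and Mirakhmedov (2026), among others, with bounds that depend on the cell probabilities.

We keep the estimate of Györfi and Walk. We remove their conditions on $\mu$, find the sharp moment condition, prove the optimal rate of normal approximation, and characterize the partitions that give a normal limit.

## 2. The Splitting Estimate

Let $n\ge2$, and let $Z_n=\{(X_i,Y_i)\}_{i\le n}$ and $\{(X_i',Y_i')\}_{i\le n}$ together consist of $2n$ independent copies of $(X,Y)$. Let $\mathcal P_n=\{A_{n,j}\}$ be any non-random finite or countable measurable partition. Cells of measure zero are ignored. Denote by $N_j$ the number of $X_i$ in $A_{n,j}$, and by $\bar Y_j$ the average of the corresponding $Y_i$, with $\bar Y_j=0$ if $N_j=0$. Put $m_n=\bar Y_j$ on $A_{n,j}$, and
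$$S_n=\frac1n\sum_{i=1}^nY_i'm_n(X_i').\tag{1}$$

Györfi and Walk (2015) consider partitions of $\mathbb R^d$ into cubes of side $h_n$ with
$$h_n\to0,\qquad nh_n^d\to\infty .\tag{2}$$
For non-atomic $\mu$ with bounded support and
$$M_3(X)\le C\quad\text{a.s.},\tag{3}$$
they show that
$$\sqrt n(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sigma^2=2\int M_2m^2d\mu-\Big(\int m^2d\mu\Big)^2-\int m^4d\mu.\tag{4}$$

Put $\sigma_n^2=n\operatorname{Var}(S_n)$, $\tau_n^2=\operatorname{Var}(Y_1'm_n(X_1'))$ and
$$\rho_n=\sup_x\big|\mathbb P\{\sqrt n(S_n-\mathbb ES_n)\le x\sigma_n\}-\Phi(x)\big|,$$
where $\Phi$ is the standard normal distribution function. The letter $c$ stands for positive absolute constants, which may change from line to line.

**Theorem 1** *(i) For every distribution with $\mathbb E\{M_3(X)^2\}<\infty$ and every partition with $\tau_n>0$,*
$$\rho_n\le c\,\frac{\mathbb E\{M_3(X)^2\}}{\tau_n^3\sqrt n}.\tag{5}$$

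*(ii) Assume (3), and let $m_n$ in (1) be a non-random convex combination of any finite number of partitioning estimates. If $\tau_n>0$, then $\rho_n\le cC^2/(\tau_n^3\sqrt n)$.*

Part (ii) covers averaged shifted histograms and forests whose trees do not depend on the data.

For the next results, introduce the cell characteristics
$$p_j=\mu(A_{n,j}),\quad\lambda_j=np_j,\quad \pi_j=\mathbb P\{N_j>0\},\quad \iota_j=\mathbb E\{N_j^{-1}\mathbb I_{\{N_j>0\}}\},$$
$$a_j=\mathbb E\{Y\mid X\in A_{n,j}\},\quad b_j=\mathbb E\{Y^2\mid X\in A_{n,j}\},\quad v_j=b_j-a_j^2 .$$
The same letters without index denote the step functions with these values. Put
$$\Sigma_n=\int\Big[b(a^2\pi+v\iota)+a^2v\lambda\iota+a^4\pi\lambda(1-\pi)\Big]d\mu-\Big(\int a^2\pi\,d\mu\Big)^2-\Big(\int a^2\lambda(1-\pi)\,d\mu\Big)^2.\tag{6}$$

On $\mathbb R^d$, let $f$ be the density of the absolutely continuous part of $\mu$, with $f=\infty$ on a Lebesgue null set carrying the singular part. For $0<t\le\infty$, define $\sigma^2(t)$ by the right hand side of (6) with
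$$a=m,\qquad b=M_2,\qquad v=M_2-m^2,\qquad\lambda=tf,$$
and with $\pi,\iota$ calculated for a Poisson$(\lambda)$ count. Where $\lambda=\infty$, use the limits $\pi=\lambda\iota=1$ and $\iota=\lambda(1-\pi)=0$. Thus $\sigma^2(\infty)=\sigma^2$.

**Theorem 2** *In (i) and (ii) assume only that*
$$\mathbb E\{M_2(X)^2\}<\infty.\tag{7}$$

*(i) For every partition, $|\sigma_n^2-\Sigma_n|\le c\,\mathbb E\{M_2(X)^2\}/n$. For every sequence of partitions with $\liminf\sigma_n>0$, we have $\rho_n\to0$.*

*(ii) For every $\mu$ on $\mathbb R^d$ and cubic partitions with $h_n\to0$ and $nh_n^d\to t\in(0,\infty]$, we have $\sigma_n^2\to\sigma^2(t)$ and*
$$\sqrt n(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2(t)).$$
*In particular, (2) implies (4). Under (2), also $\lim\tau_n^2\ge\sigma^2/2$.*

*(iii) Let $F$ be any distribution on $[0,\infty)$ with finite mean and infinite second moment. There is a pair $(X,Y)$ with $X$ uniform on $[0,1]^d$, $M_2(X)\sim F$, $m$ bounded and $0<\sigma^2<\infty$, and there are cubic partitions satisfying (2), such that $\sqrt n(S_n-\alpha_n)$ is not tight for any constants $\alpha_n$.*

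Theorems 1 and 2 concern fluctuations of order $n^{-1/2}$. The next theorem covers all orders, including the case $m=0$, where the limit in (4) is degenerate. Put
$$u_j=\min(1,\lambda_j),\qquad K_n=\sum_ju_j^2(1+\lambda_ja_j^2).$$

**Theorem 3** *Assume (3) and $\operatorname{Var}(Y\mid X)\ge v_0>0$ a.s.*

*(i) There is a constant $c'$, depending only on $C$ and $v_0$, such that for every partition*
$$K_n/c'\le n^2\operatorname{Var}(S_n)\le c'K_n\qquad\text{and}\qquad\rho_n\le c'/\sqrt{K_n}.\tag{8}$$

*(ii) There are constants $\alpha_n$ and $\beta_n>0$ with $(S_n-\alpha_n)/\beta_n\xrightarrow{\mathcal D}N(0,1)$ if and only if $K_n\to\infty$.*

*(iii) For non-atomic $\mu$ on $\mathbb R^d$ and cubic partitions with $h_n\to0$, the condition $n^2h_n^d\to\infty$ is sufficient for $K_n\to\infty$. If $\mu$ has a square integrable density, it is also necessary.*

For example, if $m=0$ and there are $l_n$ equiprobable cells, then $K_n=\min(l_n,n^2/l_n)$. So $S_n$ is asymptotically normal exactly when $l_n\to\infty$ and $l_n/n^2\to0$.

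The orders in (5) and (8) cannot be improved. If $nS_n$ is an integer with probability at least $5/6$, then by Chebyshev's inequality it has an atom of mass at least $\frac7{12}(4\sqrt n\sigma_n+1)^{-1}$, and $\rho_n$ is at least half of this mass.

For (5), take $X$ uniform on $[0,1)$, $Y=\mathbb I_{\{X<1/2\}}$, and an even number of equal intervals satisfying (2). Then $nS_n$ is an integer and $\sigma^2=1/4$.

For (8), take a symmetric sign $Y$ independent of $X$, and $l$ equiprobable cells with $n^{4/3}\le l\le n^2$. Then $nS_n$ is an integer unless some cell contains at least three $X_i$ and at least one $X_i'$. This event has probability at most $l(n/l)^4/6\le1/6$.

Like (4), our results concern the random part $S_n-\mathbb ES_n$. We make no claim about the bias. The theorems are proved in the next three sections, and two auxiliary lemmas follow at the end.

## 3. Proof of Theorem 1

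As in Györfi and Walk (2015), we condition on $Z_n$. Put
$$V=n\int mm_n\,d\mu,\qquad H=n\int M_2m_n^2\,d\mu,\qquad R=n\int M_3|m_n|^3d\mu .$$
Given $Z_n$, the variable $nS_n$ is a sum of i.i.d. terms. Its conditional mean is $V$, its conditional variance is $Q=H-V^2/n$, and the third absolute moments of the terms add up to $R$. Put $W=V-\mathbb EV$ and $q=\mathbb EQ$. Then
$$n\sigma_n^2=q+\operatorname{Var}(V),\qquad \tau_n^2=q/n+\operatorname{Var}(V)/n^2.\tag{9}$$

For a functional $F$ of $m_n$, let $D_iF$ be $F$ minus its value when $m_n$ is calculated without $\xi_i=(X_i,Y_i)$. The factor $n$ in $V$ and $H$ is kept fixed. Write $\|\cdot\|_r$ for the $L_r$ norm, and
$$\|F\|_*=\mathbb E\{|F|^3\mid X_1,X_2\}^{1/3}.$$

**Proposition 4** *Let $m_n$ be a regression estimate that is symmetric in the data and is also defined for samples of sizes $n-1$ and $n-2$. Suppose that $\mathbb ER<\infty$, $q>0$, and that for a function $\delta$,*
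$$\|D_1V\|_*\le\delta(X_1),\qquad n\,\mathbb E\{\|D_1D_2V\|_*\mid X_1\}\le\delta(X_1).\tag{10}$$
*Let $|D_1H|\le J_1+J_2$, where $J_1,J_2\ge0$ are functions of $Z_n$. Then $\rho_n\le c\varepsilon$, where, with $\delta=\delta(X)$,*
$$\varepsilon=\frac{\mathbb ER+n\mathbb E\delta^3+n\mathbb EJ_2^{3/2}+n\|J_1\|_2\|\delta\|_2}{q^{3/2}}+\frac{n\mathbb EJ_1^2}{q^2}.$$

The proof uses the covariance identity of Chatterjee (2008), stated in Lemma 5, and second order differences as in Lachièze-Rey and Peccati (2017). We apply the identity twice, in analogy with the iteration used by Nourdin and Peccati (2015) on Gaussian space.

Multiplying $m_n$ by $q^{-1/2}$, we may assume $q=1$. We may also assume $\varepsilon\le1$. We show that for all $x$,
$$\big|\mathbb P\{n(S_n-\mathbb ES_n)\le x\}-\mathbb E\Phi(x-W)\big|\le c\varepsilon.\tag{11}$$
We also show that (10) alone implies
$$|\mathbb Eg(W)-\mathbb Eg(\Gamma)|\le c\,\|g'''\|_\infty\,n\mathbb E\delta^3\tag{12}$$
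for $\Gamma\sim N(0,\operatorname{Var}V)$ and every $g$ with three bounded continuous derivatives. For $g(w)=\Phi(x-w)$ we have $\mathbb Eg(\Gamma)=\Phi(x/\sqrt{1+\operatorname{Var}V})$. So the proposition follows from (9), (11) and (12).

Let $\xi^*$ be an independent copy of $\xi=(\xi_1,\dots,\xi_n)$. Obtain $\xi^{(i)}$ from $\xi$ by replacing the $i$th coordinate by its copy, and $\xi^{[i]}$ by replacing the first $i$ coordinates. Put
$$\Delta_iF=F(\xi)-F(\xi^{(i)}),\qquad\tilde\Delta_iF=F(\xi^{[i-1]})-F(\xi^{[i]}).$$
These two variables have the same distribution, and $\Delta_iF=D_iF(\xi)-D_iF(\xi^{(i)})$. In particular, $\|\Delta_iV\|_r\le2\|\delta\|_r$ for $r=2,3$.

**Proof of (11).** Put $\theta=\mathbb EV/n$ and $L=H-\mathbb EH-2\theta W$. Jensen's inequality gives $n|\theta|^3\le\mathbb ER\le\varepsilon$ and $1\le\mathbb EH\le n^{1/3}(\mathbb ER)^{2/3}$. Hence $1/n\le\varepsilon^2$. Since $Q-1-L=-(W^2-\mathbb EW^2)/n$, inequality (22) yields
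$$\mathbb E|Q-1-L|\le4\mathbb E\delta^2\le4(\varepsilon/n)^{2/3}\le4\varepsilon.\tag{13}$$

We claim that if $|\psi|\le1$ and $\psi$ is 1-Lipschitz in each variable, then
$$|\mathbb E\{L\psi(W,L)\}|\le c\varepsilon.\tag{14}$$
We have $|\Delta_iL|\le I_1+I_2$. Here $I_1$ is a sum of two copies of $J_1$, and $I_2$ is the sum of $2|\theta\Delta_iV|$ and two copies of $J_2$. Using $2|\theta\Delta_iV|^{3/2}\le|\theta|^3+|\Delta_iV|^3$, we get
$$n\mathbb EI_1^2+n\mathbb EI_2^{3/2}+n\|I_1\|_2\|\Delta_iV\|_2+n\mathbb E|\Delta_iV|^3\le c\varepsilon .$$
For $\Psi=\psi(W,L)$ we have $|\Delta_i\Psi|\le|\Delta_iV|+\min(2,I_1)+\min(2,I_2)$. Consequently
$$\|\Delta_i\Psi\|_2\le\|\Delta_iV\|_2+c(\varepsilon/n)^{1/2},\qquad\|\Delta_i\Psi\|_3\le c(\varepsilon/n)^{1/3}.$$
By Hölder's inequality,
$$\mathbb E|\Delta_iL\,\tilde\Delta_i\Psi|\le\|I_1\|_2\|\Delta_i\Psi\|_2+\|I_2\|_{3/2}\|\Delta_i\Psi\|_3\le c\varepsilon/n .$$
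As $\mathbb EL=0$, identity (21) proves (14). The choice $\psi(w,l)=\max(-1,\min(1,l))$ gives
$$\mathbb E\min(L^2,|L|)\le c\varepsilon.\tag{15}$$

The first two derivatives in $l$ of $\Phi((x-w)/\sqrt{1+l})$ are bounded for $l\ge-1/2$, uniformly in $x$ and $w$. The first derivative at $l=0$ is $\psi_0(w)=-\frac12(x-w)\Phi'(x-w)$, which is bounded by 1 and 1-Lipschitz. We have
$$\big|\mathbb P\{n(S_n-\mathbb ES_n)\le x\mid Z_n\}-\Phi(x-W)-L\psi_0(W)\big|\le c\big(R+\min(L^2,|L|)+|Q-1-L|\big).$$
To see this, suppose first that $|L|\le1/4$ and $|Q-1-L|\le1/4$. Then $Q\ge1/2$. By the classical Berry–Esseen theorem (Petrov, 1975), the conditional probability is within $cR/Q^{3/2}$ of $\Phi((x-W)/\sqrt Q)$, and Taylor's formula gives the inequality. Otherwise the left hand side is at most $1+|L|$, which is at most $20\min(L^2,|L|)+5|Q-1-L|$.

Taking expectations and using (13)–(15), we obtain (11).

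**Proof of (12).** It suffices to show that, whenever $\phi,\phi',\phi''$ are bounded,
$$|\mathbb E\{W\phi(W)\}-\operatorname{Var}(V)\,\mathbb E\phi'(W)|\le c\|\phi''\|_\infty n\mathbb E\delta^3.\tag{16}$$
Indeed, take $\Gamma$ independent of $W$ and put $\phi_r(w)=\mathbb Eg'(\sqrt r\,w+\sqrt{1-r}\,\Gamma)$. Gaussian integration by parts gives
$$\frac d{dr}\mathbb Eg(\sqrt r\,W+\sqrt{1-r}\,\Gamma)=\frac{\mathbb E\{W\phi_r(W)\}-\operatorname{Var}(V)\mathbb E\phi_r'(W)}{2\sqrt r}.$$
Since $\|\phi_r''\|_\infty\le r\|g'''\|_\infty$, integration over $0<r<1$ yields (12).

Let $\|\phi''\|_\infty\le1$ and $\Theta=\frac12\sum_i\Delta_iV\tilde\Delta_iV$. By (21), $\mathbb E\Theta=\operatorname{Var}V$. By (21) and Taylor's formula,
$$|\mathbb E\{W\phi(W)\}-\mathbb E\{\Theta\phi'(W)\}|\le\frac14\sum_i\mathbb E\{(\Delta_iV)^2|\tilde\Delta_iV|\}\le2n\mathbb E\delta^3.$$
It remains to bound $\operatorname{Cov}(\Theta,\phi'(W))$. Define $\nabla_k,\tilde\nabla_k$ like $\Delta_k,\tilde\Delta_k$, but with a third independent copy $\xi^\circ$ in place of $\xi^*$. As $W$ is independent of $\xi^*$, we may apply (21) conditionally on $\xi^*$ to get
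$$|\operatorname{Cov}(\Theta,\phi'(W))|\le\frac14\sum_{i,k}e_{ik},\qquad e_{ik}=\mathbb E\big\{|\nabla_k(\Delta_iV\tilde\Delta_iV)|\,|\tilde\nabla_kV|\big\}.$$
Hölder's inequality gives $e_{ii}\le16\,\mathbb E\delta^3$.

For $i\ne k$, write
$$\nabla_k(\Delta_iV\tilde\Delta_iV)=(\nabla_k\Delta_iV)\,\tilde\Delta_iV+(\Delta_iV)^\circ\,\nabla_k\tilde\Delta_iV,$$
where $(\cdot)^\circ$ means that $\xi_k$ is replaced by $\xi_k^\circ$. Put $\eta(X_1,X_2)=\|D_1D_2V\|_*$, which is a symmetric function. Given $X_i,X_i^*,X_k,X_k^\circ$, the conditional $L_3$ norms are bounded as follows.

- For $\tilde\Delta_iV$ and $(\Delta_iV)^\circ$ the bound is $\delta(X_i)+\delta(X_i^*)$, and for $\tilde\nabla_kV$ it is $\delta(X_k)+\delta(X_k^\circ)$. This follows from (10), since each sample involved contains at most one conditioned point besides the deleted one.
- Each of $\nabla_k\Delta_iV$ and $\nabla_k\tilde\Delta_iV$ is either zero or a signed sum of four copies of $D_iD_kV$. The bound is the sum of $\eta(x,x')$ over $x=X_i,X_i^*$ and $x'=X_k,X_k^\circ$.

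Put $\omega(x)=\delta(x)+\mathbb E\delta$. The conditional Hölder inequality, the symmetry of $\eta$ and (10) imply
$$e_{ik}\le8\,\mathbb E\{\eta(X_1,X_2)\omega(X_1)\omega(X_2)\}\le8\,\mathbb E\{\eta(X_1,X_2)\omega(X_1)^2\}\le\frac8n\mathbb E\{\delta\omega^2\}\le\frac{32}n\mathbb E\delta^3 .$$
Summation proves (16), and with it Proposition 4.

**Proof of (i).** Replace $X$ by the index of its cell. This leaves $S_n$ and $\tau_n$ unchanged. With $s_j^3=\mathbb E\{|Y|^3\mid X\in A_{n,j}\}$, Jensen's inequality gives
$$\sum_jp_js_j^6\le B:=\mathbb E\{M_3(X)^2\},$$
where $B$ refers to the original observation. Now
$$V=\sum_j\lambda_ja_j\bar Y_j,\qquad H=\sum_j\lambda_jb_j\bar Y_j^2,\qquad R=\sum_j\lambda_js_j^3|\bar Y_j|^3.$$
Let $N$ and $\bar Y$ be the count and the average in cell $j$ after the indicated observations are deleted. Direct calculation gives, also when $N=0$,
$$D_1\bar Y_j=\frac{Y_1-\bar Y}{N+1}\,\mathbb I_{\{X_1=j\}},\qquad D_1D_2\bar Y_j=-\frac{Y_1+Y_2-2\bar Y}{(N+1)(N+2)}\,\mathbb I_{\{X_1=X_2=j\}}.\tag{17}$$
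Given all the $X_i$, every average of responses from cell $j$ has $L_3$ norm at most $s_j$. Also, $N$ is at least the binomial number of $X_3,\dots,X_n$ in the cell. So Lemma 6 yields
$$\|D_1\bar Y_j\|_*\le\frac{cs_j}{1+\lambda_j}\mathbb I_{\{X_1=j\}},\qquad\|D_1D_2\bar Y_j\|_*\le\frac{cs_j}{(1+\lambda_j)^2}\mathbb I_{\{X_1=X_2=j\}}.\tag{18}$$
Since $n\mathbb P\{X_2=j\}=\lambda_j$ and $\lambda_j/(1+\lambda_j)\le u_j\le1$, condition (10) holds with
$$\delta(j)=c\,u_j|a_j|s_j.\tag{19}$$

On $\{X_1=j\}$ we have $D_1H=\lambda_jb_j(\bar Y_j+\bar Y)D_1\bar Y_j$. By (18) and the Cauchy–Schwarz inequality, $\mathbb E\{|D_1H|^{3/2}\mid X_1=j\}\le cs_j^6$. Take $J_1=0$ and $J_2=|D_1H|$. Then
$$\mathbb ER/n+\mathbb E\delta^3+\mathbb EJ_2^{3/2}\le cB.\tag{20}$$

If $q\ge n\tau_n^2/2$, Proposition 4 gives (5). Otherwise (9), (20) and (22) give $\tau_n^2\le2\operatorname{Var}(V)/n^2\le cB^{2/3}/n$. Then $B/(\tau_n^3\sqrt n)$ is bounded below by a positive absolute constant, and (5) follows from $\rho_n\le1$.

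**Proof of (ii).** Keep the original $X$ and put $s=C^{1/3}$. For a single partition, the argument for (18) applies with $s$ in place of $s_j$. Hence $m_n(x)$ and $m_n(x)-D_1m_n(x)$ have $\|\cdot\|_*$-norm at most $s$, and
$$n\int\|D_1m_n(x)\|_*\,\mu(dx)\le cs,\qquad n^2\,\mathbb E\Big\{\int\|D_1D_2m_n(x)\|_*\,\mu(dx)\,\Big|\,X_1\Big\}\le cs .$$
All these bounds are preserved by convex combinations. As $|m|\le s$ and $M_2\le s^2$, the Minkowski and Hölder inequalities give (10) with $\delta=cs^2$, as well as $\|D_1H\|_{3/2}\le cs^4$ and $\mathbb ER\le ns^6$. Thus (20) holds with $B=C^2$, and we conclude as before. ∎

## 4. Proof of Theorem 2

**Proof of (i).** We begin with a variance bound. Let $\tilde Y$ be a second response, with characteristics $\tilde a_j,\tilde b_j,\tilde M_2$. Let $S_n(Y,\tilde Y)$ be the estimate (1) with $Y_i'$ replaced by $\tilde Y_i'$. By (17) and Lemma 6, $\mathbb E\{(D_1\bar Y_j)^2\mid X_1\in A_{n,j}\}\le cb_j/(1+\lambda_j)^2$. Conditioning on $Z_n$ and using (22), we get
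$$n\operatorname{Var}S_n(Y,\tilde Y)\le\sum_jp_j\tilde b_jb_j+c\sum_jp_j\tilde a_j^2b_j\le c\|M_2(X)\|_2\|\tilde M_2(X)\|_2 .$$
In particular, $\operatorname{Var}(V)/n\le\sigma_n^2\le c\,\mathbb E\{M_2(X)^2\}$.

Given the cells of all the $X_i$, the $\bar Y_j$ are independent. If $N_j>0$, then $\bar Y_j$ has conditional mean $a_j$ and conditional variance $v_j/N_j$. Therefore
$$\tau_n^2=\int b(a^2\pi+v\iota)\,d\mu-\Big(\int a^2\pi\,d\mu\Big)^2$$
and
$$\operatorname{Var}V=\sum_j\lambda_j^2\big(a_j^2v_j\iota_j+a_j^4\pi_j(1-\pi_j)\big)+\sum_{j\ne k}\lambda_j\lambda_ka_j^2a_k^2\gamma_{jk},$$
where $\gamma_{jk}=\operatorname{Cov}(\mathbb I_{\{N_j=0\}},\mathbb I_{\{N_k=0\}})$.

With $y=(1-p_j)(1-p_k)$, we have $\gamma_{jk}=(y-p_jp_k)^n-y^n$ and $y^{n-2}\le e^{2-\lambda_j-\lambda_k}$. Taylor's formula gives
$$\begin{aligned}|\gamma_{jk}+np_jp_k(1-\pi_j)(1-\pi_k)|&\le n^2p_j^2p_k^2y^{n-2}+np_jp_ky^{n-1}(1-y)\\&\le c\,p_jp_k(1+\lambda_j)(1+\lambda_k)e^{-\lambda_j-\lambda_k}.\end{aligned}$$
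So replacing $\gamma_{jk}$ by $-np_jp_k(1-\pi_j)(1-\pi_k)$ changes the double sum by at most $c(\sum_jp_ja_j^2)^2$. Adding the terms with $j=k$ then changes it by
$$\sum_jp_ja_j^4\lambda_j^3(1-\pi_j)^2\le c\sum_jp_ja_j^4 .$$
Thus the double sum equals $-n(\int a^2\lambda(1-\pi)d\mu)^2$ up to an error of at most $c\,\mathbb E\{M_2(X)^2\}$. By (9), $\sigma_n^2=\tau_n^2+\operatorname{Var}(V)/n-\operatorname{Var}(V)/n^2$, and the bound on $|\sigma_n^2-\Sigma_n|$ follows.

Next we show that for every real $z$, uniformly over all partitions,
$$d_n(z):=\big|\mathbb Ee^{iz\sqrt n(S_n-\mathbb ES_n)}-e^{-z^2\sigma_n^2/2}\big|\to0 .$$
Suppose first that $|Y|\le\ell$, and let the $O$-constants depend only on $z$ and $\ell$. The terms of (1) are bounded and conditionally i.i.d., so
$$\mathbb E\{e^{iz\sqrt n(S_n-\mathbb ES_n)}\mid Z_n\}=e^{izW/\sqrt n}\,e^{-z^2Q/(2n)}+O(n^{-1/2}).$$
By (17), Lemma 6 and (22), $V$ and $H$ have variances $O(n)$. As $|V|\le n\ell^2$, so does $Q$. Hence $Q$ may be replaced by $q$ with an expected error $O(n^{-1/2})$. By (12) and (19),
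$$\mathbb Ee^{izW/\sqrt n}=e^{-z^2\operatorname{Var}(V)/(2n)}+O(n^{-1/2}).$$
Now (9) gives $d_n(z)=O(n^{-1/2})$.

In general, put $Y^\ell=Y\mathbb I_{\{|Y|\le\ell\}}$. By bilinearity,
$$S_n-S_n(Y^\ell,Y^\ell)=S_n(Y-Y^\ell,Y)+S_n(Y^\ell,Y-Y^\ell).$$
The variance of this difference, multiplied by $n$, is at most
$$c\|M_2(X)\|_2\,\big\|\mathbb E\{Y^2\mathbb I_{\{|Y|>\ell\}}\mid X\}\big\|_2 .$$
This bound depends neither on $n$ nor on the partition, and by (7) it tends to zero as $\ell\to\infty$. Truncation changes each of the two terms of $d_n(z)$ by at most $|z|$ times the square root of the bound. So $d_n(z)\to0$ uniformly.

Since $\sigma_n$ is bounded, we may pass to subsequences along which it converges. Lévy's continuity theorem then gives $\rho_n\to0$ whenever $\liminf\sigma_n>0$.

**Proof of (ii).** Let $A_n(x)$ be the cell containing $x$. We claim that $\mu(A_n(X))/h_n^d\to f(X)$ in probability, in the space $(0,\infty]$. For the absolutely continuous part of $\mu$, this is Lebesgue's differentiation theorem for measures.

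Up to an arbitrarily small mass, the singular part is carried by a compact Lebesgue null set. Fix $r$, and consider the cells that meet this set and have $p_j\le rh_n^d$. Their total mass is at most $r$ times the volume of the $h_n\sqrt d$-neighborhood of the set. This volume tends to zero, which proves the claim. Thus $\lambda(X)\to tf(X)$ in probability.

Cell averaging is an $L_1(\mu)$-contraction, and bounded uniformly continuous functions are dense in $L_1(\mu)$. Hence $a\to m$ and $b\to M_2$ in $L_1(\mu)$.

The quantities $\pi,\iota,\lambda\iota,\lambda(1-\pi)$ are bounded by absolute constants. If $n\to\infty$ and $\lambda$ has a finite limit, they converge to their Poisson counterparts by Poisson's limit theorem. If $\lambda\to\infty$, they converge to $1,0,1,0$. For $\lambda\iota$ this holds because $\lambda_jN_j^{-1}\mathbb I_{\{N_j>0\}}$ tends to 1 in probability and is bounded in $L_2$ by Lemma 6.

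So the integrands in (6) converge in probability. They are uniformly integrable, since they are bounded by $c(1+b^2)$ and $b(X)^2\le\mathbb E\{M_2(X)^2\mid A_n(X)\}$. Therefore $\sigma_n^2\to\sigma^2(t)$, and the limit law follows from $d_n(z)\to0$. For $t=\infty$, the same argument gives
$$\tau_n^2\to\int M_2m^2d\mu-\Big(\int m^2d\mu\Big)^2 .$$
This limit is at least $\sigma^2/2$, because $(\int m^2d\mu)^2\le\int m^4d\mu$.

**Proof of (iii).** Choose a non-increasing function $g$ on $(0,1)$ such that $g(X^{(1)})\sim F$, where $X^{(1)}$ is the first coordinate of the uniform vector $X$. Put
$$M_2(x)=g(x^{(1)}),\qquad m=\tfrac12\min(1,\sqrt{M_2}),\qquad Y=m(X)+\sqrt{M_2(X)-m(X)^2}\;\zeta,$$
where $\zeta$ is standard normal and independent of $X$. Then $\operatorname{Var}(Y\mid X)\ge\frac34M_2(X)$ and $0<\sigma^2<\infty$.

Divide the unit cube into $l_n^d$ equal cubes, and let $g_j$ be the infimum of $M_2$ on the interior of the $j$th cube. Then
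$$l_n^{-d}\sum_jg_j^2\ge G(l_n),\qquad\text{where } G(l)=\int_{1/l}^1g(y)^2dy\to\infty\quad(l\to\infty).$$
Let $t_n=n/l_n^d$ tend to infinity so slowly that $l_n\to\infty$ and $G(l_n)/t_n\to\infty$. Then (2) holds.

Let $N_j'$ be the cell counts of the second sample. Given $Z_n$ and the $X_i'$, the variable $\sqrt nS_n$ is normal with variance at least
$$\frac3{4n}\sum_jg_jN_j'\bar Y_j^2 .$$
Given the $X_i$, if $N_j>0$, the average $\bar Y_j$ is normal with variance at least $3g_j/(4N_j)$. Also, $\mathbb P\{|\zeta+y|\ge1\}>0.3$ for every $y$. Since $t_n\to\infty$, for large $n$ each of the events
$$E_j=\{1\le N_j\le2N_j',\ \bar Y_j^2\ge3g_j/(4N_j)\}$$
has probability at least $1/4$.

The ratio $\sum_jg_j^2\mathbb I_{E_j}/\sum_jg_j^2$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. On this event the conditional variance of $\sqrt nS_n$ is at least $G(l_n)/(32t_n)$, which tends to infinity. Hence
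$$\liminf_n\mathbb P\{\sqrt n|S_n-\alpha_n|>x\}\ge1/8$$
for every $x$ and all constants $\alpha_n$. ∎

## 5. Proof of Theorem 3

Replace $X$ by the index of its cell again. Then $s_j^3\le C$ and $v_j\ge v_0$. The constants $c'$, and those implied by $\asymp$, depend only on $C$ and $v_0$.

**Proof of (i).** We have $u_j/2\le\pi_j\le u_j$. The Cauchy–Schwarz inequality gives $\lambda_j\iota_j\ge\pi_j^2$, while $\iota_j\le\pi_j$ and Lemma 6 give $\lambda_j\iota_j\le cu_j^2$. As the $a_j$ are bounded,
$$\lambda_j\mathbb E\bar Y_j^2=\lambda_j(a_j^2\pi_j+v_j\iota_j)\asymp u_j^2(1+\lambda_ja_j^2).$$
Conditioning on $X_1'$ as well as on $Z_n$ shows that
$$\sum_j\lambda_jv_j\mathbb E\bar Y_j^2\le q\le\sum_j\lambda_jb_j\mathbb E\bar Y_j^2,$$
so $q\asymp K_n$. By (19), $n\mathbb E\delta^2+n\mathbb E\delta^3\le c'K_n$. The variance bounds in (8) now follow from (9) and (22).

By the inequality of Marcinkiewicz and Zygmund (1937), the average of $k$ i.i.d. responses from cell $j$ is within $c'(k+1)^{-1/2}$ of $a_j$ in $L_3$. This is trivially true for $k=0$ as well. Hence
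$$\mathbb ER\le c'\sum_j\lambda_j(a_j^2\pi_j+\iota_j)\le c'K_n .$$

On $\{X_1=j\}$, in the notation of (17), $D_1H=\lambda_jb_j(2\bar YD_1\bar Y_j+(D_1\bar Y_j)^2)$. Thus $|D_1H|\le J_1+J_2$ with
$$J_1=c'\lambda_j\frac{|\bar YY_1|+a_j^2}{N+1},\qquad J_2=c'\lambda_j\Big(\frac{(\bar Y-a_j)^2}{N+1}+\frac{Y_1^2}{(N+1)^2}\Big).$$
Given $X_1=j$ and $N$, the variables $Y_1$ and $\bar Y$ are independent. Therefore
$$\mathbb E\{J_1^2\mid X_1=j,N\}\le\frac{c'\lambda_j^2}{(N+1)^2}\Big(a_j^2+\frac1{N+1}\Big),\qquad\mathbb E\{J_2^{3/2}\mid X_1=j,N\}\le\frac{c'\lambda_j^{3/2}}{(N+1)^3}.$$
Lemma 6 yields
$$n\mathbb EJ_1^2\le c'\sum_ju_j^2(\lambda_ja_j^2+1)=c'K_n,\qquad n\mathbb EJ_2^{3/2}\le c'\sum_j\frac{\lambda_j^{5/2}}{(1+\lambda_j)^3}\le c'K_n .$$
In particular, $n\|J_1\|_2\|\delta\|_2\le c'K_n$. Proposition 4 gives $\rho_n\le c'(K_n^{-1/2}+K_n^{-1})$. Since $\rho_n\le1$, this proves (8).

**Proof of (ii).** Sufficiency follows from (8). Suppose that $K_n$ is bounded along a subsequence. Passing to a further subsequence, we may assume that $\max_j\lambda_j$ is either bounded or tends to infinity.

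In the first case, $\sum_j\lambda_j^2$ is bounded. We have $S_n=0$ if no cell is hit by both samples. By Jensen's inequality, for large $n$,
$$\mathbb P\{S_n=0\}\ge\mathbb E\Big(1-\sum_jp_j\mathbb I_{\{N_j>0\}}\Big)^n\ge\Big(1-\frac1n\sum_j\lambda_j^2\Big)^n .$$
This is bounded away from zero, so no normalization of $S_n$ has a continuous limit law.

In the second case, number the cells so that $\lambda_1\to\infty$. Then $\lambda_1a_1^2$ is bounded, and we may assume that $\sqrt{\lambda_1}a_1\to\alpha$ and $v_1\to\beta^2>0$. With primes referring to the second sample, the contribution of this cell to $nS_n$ is
$$T_n=\frac{N_1'}{\lambda_1}\big(\sqrt{\lambda_1}\,\bar Y_1\big)\big(\sqrt{\lambda_1}\,\bar Y_1'\big).$$
Given the cell indices of both samples, $T_n$ is independent of $nS_n-T_n$. Moreover, $N_1/\lambda_1$ and $N_1'/\lambda_1$ tend to 1 in probability. By Lyapunov's theorem, the conditional characteristic function of $T_n$ converges in probability to that of
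$$T=(\alpha+\beta\zeta)(\alpha+\beta\zeta'),$$
where $\zeta,\zeta'$ are independent standard normal variables.

By (8), $n(S_n-\mathbb ES_n)$ is tight, and hence so is $n(S_n-\mathbb ES_n)-T_n$. Along a further subsequence, $n(S_n-\mathbb ES_n)$ therefore converges in distribution to $T+T'$, with $T'$ independent of $T$.

The variable $T$ is neither constant nor normal, since conditioning on $\zeta'$ shows that $\mathbb Ee^{rT}=\infty$ for $r>\beta^{-2}$. Cramér's (1936) theorem states that the independent summands of a normal variable are normal or constant. So $T+T'$ is non-degenerate and not normal. By the convergence of types theorem, no other normalization gives the limit $N(0,1)$.

**Proof of (iii).** We have $\max_jp_j\to0$, since otherwise, by tightness, a subsequence of cells would shrink to an atom of $\mu$. Fix a bounded set of measure at least $1/2$. It meets $l_n=O(h_n^{-d})$ cells.

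If those among them with $\lambda_j\ge1$ have total mass at least $1/4$, then $K_n\ge1/(4\max_jp_j)$. Otherwise those with $\lambda_j<1$ have total mass at least $1/4$, and the Cauchy–Schwarz inequality gives $K_n\ge n^2/(16l_n)$. So $n^2h_n^d\to\infty$ implies $K_n\to\infty$.

Conversely, if $\mu$ has a square integrable density $f$, then
$$K_n\le c'\sum_j\lambda_j^2\le c'n^2h_n^d\int f(x)^2dx .$$
This completes the proof of Theorem 3. ∎

We close with the two lemmas used in the proofs.

**Lemma 5** *(Cf. Chatterjee (2008).) Let $F$ and $G$ be functions of $\xi$. Suppose that both are square integrable, or that one is bounded and the other integrable. Then*
$$\operatorname{Cov}(F,G)=\frac12\sum_{i=1}^n\mathbb E\{\Delta_iF\,\tilde\Delta_iG\}.\tag{21}$$
*In particular, a square integrable symmetric $F$ satisfies the Efron–Stein type bound*
$$\operatorname{Var}(F)\le2n\,\mathbb E\{(D_1F)^2\}.\tag{22}$$

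**Proof.** By telescoping, $\operatorname{Cov}(F,G)=\sum_i\mathbb E\{F(\xi)\tilde\Delta_iG\}$. Exchanging $\xi_i$ and $\xi_i^*$ shows that the $i$th term also equals $-\mathbb E\{F(\xi^{(i)})\tilde\Delta_iG\}$. Averaging the two expressions gives (21). The Cauchy–Schwarz inequality and $\|\Delta_iF\|_2\le2\|D_1F\|_2$ give (22). ∎

**Lemma 6** *Let $N$ be binomial with parameters $(n',p)$, where $n'\ge n-2$, $n\ge2$ and $p>0$. Then*
$$\mathbb E\{(N+1)^{-k}\}\le c(1+np)^{-k},\qquad k=1,2,3 .$$

**Proof.** The left hand side is at most 1. By the binomial theorem, it is also at most
$$k!\;\mathbb E\frac1{(N+1)\cdots(N+k)}\le\frac{k!}{(n'+1)\cdots(n'+k)p^k}\le\frac{2^kk!}{(np)^k}.\qquad∎$$
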